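# THE COST OF WOLFE'S CONDITIONS AND A SAFEGUARDED REDUCED SECANT METHOD FOR EQUALITY CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Résumé.** On étudie le coût des conditions de Wolfe réduites. Les hessiens sont supposés lipschitziens, et les points acceptés doivent rester dans un ensemble où le critère est minoré et les données uniformément régulières. Pour une pente initiale $-\sigma$ et une base tangente assez lisse, une recherche d'ordre $q\ge2$ réalise ces conditions en $O(\sigma^{-1-1/q})$ évaluations. Dans le pire des cas, un chemin d'Euler en demande $\Omega(\sigma^{-2})$ et, en grande dimension, toute procédure déterministe en demande $\Omega(\sigma^{-1})$. On en déduit une méthode sécante réduite avec garde-fous, analysée sans supposer ses matrices bornées. Elle trouve un point $\epsilon$-stationnaire en $O(\epsilon^{-7/4})$ évaluations et converge superlinéairement dès qu'un point d'adhérence vérifie les conditions suffisantes du second ordre.

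**Abstract.** We study the cost of the reduced Wolfe conditions. Hessians are assumed Lipschitz, and the accepted points must stay in a set where the objective is bounded below and the data are uniformly regular. For an initial slope $-\sigma$ and a sufficiently smooth tangent basis, a search of order $q\ge2$ meets these conditions in $O(\sigma^{-1-1/q})$ evaluations. In the worst case an Euler path needs $\Omega(\sigma^{-2})$ evaluations and, in high dimension, every deterministic procedure needs $\Omega(\sigma^{-1})$. We derive a safeguarded reduced secant method and analyze it without assuming bounded matrices. It finds an $\epsilon$-stationary point in $O(\epsilon^{-7/4})$ evaluations, and it converges superlinearly as soon as one accumulation point satisfies the second order sufficient conditions.

## 1. Introduction

Consider the problem

$$\min\{f(x): x\in\omega,\ c(x)=0\},\tag{1.1}$$

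where $\omega\subset\mathbb R^n$ is open, and $f:\omega\to\mathbb R$ and $c:\omega\to\mathbb R^m$, $m<n$, have locally Lipschitz second derivatives. The Jacobian $A(x)$ of $c$ is assumed surjective on $\omega$. As in Gabay (1982), we are given a right inverse $A(x)^-$ and a basis $Z(x)^-$ of the kernel of $A(x)$, both with locally Lipschitz derivatives. They determine a matrix $Z(x)$ such that

$$AA^-=I,\qquad AZ^-=0,\qquad A^-A+Z^-Z=I.\tag{1.2}$$

Norms are Euclidean or the induced operator norms. The reduced gradient, the multiplier estimate and the residual are

$$g:=Z^{-T}\nabla f,\qquad \lambda:=-A^{-T}\nabla f,\qquad E:=\|g\|+\|c\|.$$

By (1.2), the Lagrangian $l(x,\mu):=f(x)+\mu^Tc(x)$ satisfies

$$Z(x)^{-T}\nabla_xl(x,\mu)=g(x),\qquad \nabla_xl(x,\lambda(x))=Z(x)^Tg(x).\tag{1.3}$$

Thus $x_*$ is stationary exactly when $E(x_*)=0$, and its multiplier is then $\lambda_*:=\lambda(x_*)$. With $L_*:=\nabla_x^2l(x_*,\lambda_*)$, the second order sufficient condition reads

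$$G_*:=Z(x_*)^{-T}L_*Z(x_*)^-\ \text{ is positive definite.}\tag{1.4}$$

The reduced secant method of Coleman and Conn (1984) is

$$y_k:=x_k-A(x_k)^-c(x_k),\qquad x_{k+1}:=y_k-Z(y_k)^-H_kg(y_k),\tag{1.5}$$

where $B_k:=H_k^{-1}$ approximates $G_*$. The matrix is updated from a reduced displacement $\delta$ and the corresponding change $\gamma$ of $g$. We allow any formula of the restricted Broyden class,

$$B_+:=\beta B^{\rm BFGS}+(1-\beta)B^{\rm DFP},\qquad 0\le\beta\le1,\tag{1.6}$$

where $\beta$ may vary with $k$ and, with $P:=I-\delta\gamma^T/\gamma^T\delta$,

$$B^{\rm DFP}=P^TBP+\frac{\gamma\gamma^T}{\gamma^T\delta},\qquad (B^{\rm BFGS})^{-1}=PB^{-1}P^T+\frac{\delta\delta^T}{\gamma^T\delta}.$$

Positive definiteness is preserved when $\gamma^T\delta>0$.

Gilbert (1988, 1991) obtained this inequality by imposing conditions modelled on those of Wolfe (1969) along a piecewise linear Euler path. The 1988 paper states three theorems. Theorem 2.1 says that the search terminates, apart from degenerate cases, but does not bound its cost. Theorem 4.1 gives $\liminf(\|c(x_k)\|+\|g(y_k)\|)=0$, again apart from degenerate cases, provided $(H_k)$ and $(H_k^{-1})$ are bounded. Theorem 4.2 gives superlinear convergence if, in addition, $x_k\to x_*$ and the Dennis–Moré condition $(B_k-G_*)\delta_k=o(\|\delta_k\|)$ holds.

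Our purpose is to strengthen all three results, under one regularity hypothesis that excludes the degenerate cases.

1) We give a search whose cost has a nearly optimal exponent for smooth data, and we show that no Euler path can match it (Theorems 2.1 and 2.2).

2) For a safeguarded algorithm built on this search, the residual tends to zero whatever the positive definite matrices are. It falls below $\epsilon$ within $O(\epsilon^{-7/4})$ evaluations, all trial points included (Theorem 4.1).

3) If one accumulation point satisfies (1.4), then convergence of the iterates, boundedness of the matrices and the Dennis–Moré condition become conclusions, and the algorithm eventually coincides with (1.5). A variant eventually needs one linearization per iteration instead of two, and updates its matrix whenever $g(y_k)\ne0$ (Theorem 4.3).

Our algorithm is a modification of Gilbert's, and the global bound comes from its safeguards. Wolfe's conditions alone could not give such a result: even without constraints, the BFGS method can fail while satisfying them. See Dai (2013) and Diao (2026).

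Piecewise searches were developed further by Gilbert (1997) and by Armand and Gilbert (2000). We know of no earlier bound on their cost. Byrd and Nocedal (1991) analyze reduced BFGS methods without assuming bounded matrices, under a convexity hypothesis for the global result. Liu and Li (2007) treat nonconvex problems by skipping updates. Gilbert (1993) proves superlinear convergence of convergent runs without a boundedness hypothesis, using one linearization per iteration and an update criterion in the spirit of Nocedal and Overton (1985). These works give no worst-case evaluation bound for nonconvex problems. The global rates of Jin and Yu (2027) concern convex problems with linear constraints.

For (1.1), the usual bound with first derivatives only is $O(\epsilon^{-2})$: see the review in Dimou and O'Neill (2026). The exponent $7/4$ is known for accelerated gradient methods without constraints (Carmon et al. (2017), Li and Lin (2022), Marumo and Takeda (2023)), where it is optimal (Zhou (2026)). Acceleration has been carried over to manifolds by Criscitiello and Boumal (2020), and to inequality constraints by the feasible method of LUR (2026). What we add is that this exponent is compatible with a superlinearly convergent reduced secant method, the cost of its Wolfe searches included.

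We call a set $K\subset\omega$ *regular*, with constant $M\ge1$, if $f$ is bounded below on $K$ and, for every $z\in K$:

- the ball of center $z$ and radius $1/M$ lies in $\omega$;
- on this ball, $Z$, $\nabla f$, $A$, $A^-$ and $Z^-$ are bounded by $M$, and the derivatives of the last four maps are bounded by $M$ and $M$-Lipschitz.

Every compact subset of $\omega$ is regular. On these balls $g$ is bounded and has a bounded Lipschitz derivative. It follows that $g$ is also Lipschitz on $K$.

An *evaluation* is the computation at one point of any of $f,c,\nabla f,A,A^-,Z^-$. The letter $C$ and the symbol $O(\cdot)$ denote constants that may change from line to line. Until Theorem 4.1 included, they depend only on $M$, on the parameters of the algorithms, and on $f(x_0)-\inf_Kf$ and $\|c(x_0)\|$. They do not depend on $n$, $m$ or the matrices $H_k$.

## 2. The longitudinal displacement

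Let $\theta:=f+\varphi\circ c$, where $\varphi$ is nonnegative and Lipschitz. Its Lipschitz constant counts as a parameter. Fix $y\in\omega$ and a unit vector $u\in\mathbb R^{n-m}$ with $\sigma:=-g(y)^Tu>0$. Along the solution of

$$\dot z=X(z):=Z(z)^-u,\qquad z(0)=y,\tag{2.1}$$

$c$ is constant and $\theta$ has derivative $g(z)^Tu$. Following this curve approximately, we look for a point $x$, reached at a parameter value $\tau>0$, that satisfies the reduced Wolfe conditions

$$\theta(x)\le\theta(y)-\alpha_1\sigma\tau,\tag{2.2}$$

$$g(x)^Tu\ge-\alpha_2\sigma,\tag{2.3}$$

where $0<\alpha_1<\alpha_2<1$. Then $\delta:=\tau u$ and $\gamma:=g(x)-g(y)$ satisfy $\gamma^T\delta\ge(1-\alpha_2)\sigma\tau>0$.

We replace Euler's step by a more accurate one. A map $S(z,s)$, computed with a bounded number of evaluations, is a *scheme of order $q$* on a regular set $K$ if, for $z\in K$ and $0<s\le1/C$,

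$$S(z,s)=z+sX(z)+O(s^2),\tag{2.4}$$

$$S(S(z,s/2),s/2)=S(z,s)+O(s^{q+1}).\tag{2.5}$$

The *midpoint scheme* $S(z,s):=z+sX(z+\tfrac s2X(z))$ has order 2 on every regular set, since both points in (2.5) equal $z+sX(z)+\tfrac12s^2X'(z)X(z)+O(s^3)$.

Suppose that $Z^-$ has continuous derivatives up to order $q$, uniformly bounded on the balls around $K$. Then any explicit Runge–Kutta method of order $q$ is a scheme of order $q$, because its local error is $O(s^{q+1})$ and the flow of (2.1) is Lipschitz in the initial point. Such methods exist for every $q$: see Hairer, Nørsett and Wanner (1993), Sections II.3 and II.9.

We also let the Armijo coefficient depend on the length of the piece:

$$\alpha(s):=\alpha_1+\frac{a}{1+s\sigma^{-1/q}},\qquad a:=\frac{\alpha_2-\alpha_1}2.$$

**Longitudinal search algorithm:** (2.6)

1. Choose $s_0>0$. Set $z:=y$, $\tau:=0$, $s:=s_0$.
2. If $S(z,s)$ is undefined, lies outside $\omega$, or satisfies $\theta(S(z,s))>\theta(z)-\alpha(s)\sigma s$, reject the trial: set $s:=s/2$ and repeat statement 2.
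3. Otherwise accept it: set $z:=S(z,s)$ and $\tau:=\tau+s$.
4. If $g(z)^Tu\ge-\alpha_2\sigma$, stop with $x:=z$. Otherwise go to statement 2.

The test becomes slightly more demanding when $s$ is halved. For short pieces this outweighs the error in (2.5), so a rejected piece cannot be replaced by two accepted halves. The search then behaves like a bisection.

**Theorem 2.1 (cost of the search).** *Suppose that $y$ and the points accepted by algorithm (2.6) lie in a regular set on which $S$ has order $q\ge2$. Then the algorithm stops with a pair $(x,\tau)$ satisfying (2.2), (2.3) and $\tau\ge\sigma/C$. The number of evaluations is at most*

$$C\left[1+\log_+\frac{s_0}{\sigma}+\frac{\theta(y)-\theta(x)}{\sigma\min(s_0,\sigma^{1/q})}\right].\tag{2.7}$$

*Proof.* Every trial starts from a point $z$ with $g(z)^Tu<-\alpha_2\sigma$. For $s\le1/C$, (2.4) and (1.2) give $c(S(z,s))=c(z)+O(s^2)$ and $f(S(z,s))=f(z)+sg(z)^Tu+O(s^2)$. Hence

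$$\theta(S(z,s))\le\theta(z)-\alpha_2\sigma s+Cs^2.$$

Since $\alpha(s)\le\alpha_2-a$ and $\sigma\le C$, every trial with $s\le\sigma/C$ is accepted. The number $R$ of rejections is therefore at most $C(1+\log_+(s_0/\sigma))$, and $s$ stays bounded away from zero. An accepted trial decreases $\theta$ by at least $\alpha_1\sigma s$, and $\theta$ is bounded below on the regular set. So the algorithm stops, and (2.2) and (2.3) hold.

If $\tau\le1/C$, then (2.4) gives $\|x-y\|\le C\tau$, so that $(1-\alpha_2)\sigma\le\|g(x)-g(y)\|\le C\tau$. As $\sigma\le C$, we have $\tau\ge\sigma/C$ in all cases.

It remains to count the accepted trials. Call $s$ *short* if $t:=s\sigma^{-1/q}\le t_0$, where the constant $t_0\le1$ is small enough for (2.5) to apply. Suppose that a trial $(z,s)$ with $s$ short is rejected and that the next two trials are accepted. Put $z':=S(z,s)$ and $z'':=S(S(z,s/2),s/2)$. Then

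$$\theta(z')>\theta(z)-\alpha(s)\sigma s,\qquad \theta(z'')\le\theta(z)-\alpha(s/2)\sigma s.$$

Moreover $\alpha(s/2)-\alpha(s)=at/((1+t)(2+t))\ge at/6$. With (2.5) we obtain

$$\frac a6\,t\sigma s<\theta(z')-\theta(z'')\le Cs^{q+1}=Ct^q\sigma s.$$

Since $q\ge2$, this is impossible if $t_0$ is small enough.

Thus the rejection of a short trial is followed by at most one acceptance before the next rejection or the end. This accounts for at most $R$ accepted trials. Every other accepted trial has length $s_0$ or length greater than $t_0\sigma^{1/q}/2$, so it decreases $\theta$ by at least $\sigma\min(s_0,\sigma^{1/q})/C$. This proves (2.7). ∎

For $s_0=1$ and a bounded decrease of $\theta$, the cost is $O(\sigma^{-3/2})$ with the midpoint scheme and $O(\sigma^{-1-1/q})$ in general. We now turn to lower bounds. An *Euler path* is a sequence $z_i=z_{i-1}+s_iX(z_{i-1})$ with $z_0=y$ and arbitrary $s_i>0$. The search of Gilbert (1988) builds such a path, whatever its interpolation and extrapolation rules.

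**Theorem 2.2 (lower bounds).** *Let $0<\sigma\le1/8$ and $\varphi=\|\cdot\|$.*

*(i) There is a problem with $n=4$, $m=1$ and initial slope $-\sigma$, on which every Euler path whose end point satisfies (2.2) and (2.3) has more than $1/(16\sigma^2)$ pieces.*

*(ii) Let $T:=\lfloor1/(8\sigma)\rfloor$. Consider a deterministic procedure that knows the data only through their values and derivatives at points of its choice. There is a problem with $m=2T$, $n=m+1$ and initial slope $-\sigma$, on which none of the first $T$ points it evaluates satisfies both $\theta(x)\le\theta(y)$ and (2.3).*

*In both cases $\omega=\mathbb R^n$ and the data are $C^\infty$. On these problems, algorithm (2.6) with $s_0=1$ and an explicit Runge–Kutta scheme of order $q\ge2$ needs $O(\sigma^{-1-1/q})$ evaluations, with a constant depending only on the scheme, $\alpha_1$ and $\alpha_2$.*

*Proof.* Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi(t)=t$ for $t\le1/8$ and $\chi(t)=1/4$ for $t\ge1/2$.

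(i) Take $f(x):=-\chi(\sigma x_3)$, $c(x):=x_1^2+x_2^2-1-x_4$ and $A^-:=(0,0,0,-1)^T$. Let the columns of $Z(x)^-$ be

$$(1,0,0,2x_1),\qquad(0,1,0,2x_2),\qquad(-x_2,x_1,1,0).$$

Then $g(x)=(0,0,-\sigma\chi'(\sigma x_3))$. Start from $y:=(1,0,0,0)$ with $u:=(0,0,1)$.

An Euler step of length $s$ keeps $x_4=0$, adds $s$ to $x_3$ and multiplies $x_1^2+x_2^2$ by $1+s^2$. After $j$ pieces of total length $\tau$, we have $x_3=\tau$ and $c(x)\ge\sum s_i^2\ge\tau^2/j$. Condition (2.3) forces $\tau>1/(8\sigma)$, while $\theta(x)\le\theta(y)=0$ forces $c(x)\le1/4$. Hence $j>1/(16\sigma^2)$.

The points accepted by (2.6) lie in $\{x_4=0,\ |c|\le1/4\}$. This set is regular, and the derivatives of $Z^-$ are bounded near it, uniformly in $\sigma$. As $\theta\ge-1/4$, Theorem 2.1 gives the upper bound.

(ii) We adapt to constraints the classical device of a chain hidden by a rotation (see Carmon et al. (2020)). Fix a $C^\infty$ function $\Psi:\mathbb R\to[0,1]$ that equals 0 on $]-\infty,1/3]$ and 1 on $[2/3,\infty[$. Put $\Psi_i(t):=\Psi(t-i+1)$. Write $x=(\xi,t)\in\mathbb R^m\times\mathbb R$. For orthonormal vectors $e_1,\dots,e_T$ to be chosen, set $\xi_i:=e_i^T\xi$, $\xi_0:=1$ and

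$$f(x):=-\chi(\sigma t),\qquad c(x):=\xi-\sum_{i=1}^T\Psi(\xi_{i-1})\Psi_i(t)\,e_i.$$

The matrix $\partial_\xi c$ is the identity minus a nilpotent matrix, so it is invertible. Take

$$A^-:=\begin{pmatrix}(\partial_\xi c)^{-1}\\0\end{pmatrix},\qquad Z^-:=\begin{pmatrix}-(\partial_\xi c)^{-1}\partial_tc\\1\end{pmatrix},\qquad y:=0,\qquad u:=1.$$

Then $g(x)=-\sigma\chi'(\sigma t)$ and $\theta(y)=0$.

Let $\Gamma(t):=\sum\Psi_i(t)e_i$. We claim that $c(x)=\xi-\Gamma(t)$ whenever $\|c(x)\|<1/3$ or $\|\xi-\Gamma(t)\|<1/3$. Indeed, if $\Psi_i(t)\ne0$, then $\Psi_j(t)=1$ for $1\le j<i$. Either inequality then gives $\xi_j>2/3$ for $j<i$, the first one by induction on $j$. Hence $\Psi(\xi_{i-1})=1$, which proves the claim.

At most one term of $\Gamma$ varies at a time, so each derivative of $\Gamma$ is bounded independently of $T$. Therefore $\{\|c\|\le1/4\}$ is regular, and the derivatives of $Z^-$ are bounded near it, uniformly in $\sigma$. This set contains all points with $\theta\le0$, so Theorem 2.1 again gives the upper bound.

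A point with $\theta(x)\le0$ that satisfies (2.3) has $\|c(x)\|\le1/4$ and $t>T$. By the claim, it has $\xi_T\ge3/4$.

Now run the procedure. When it asks for its $j$-th point $x^j=(\xi^j,t^j)$, $j\le T$, choose $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to $\xi^1,\dots,\xi^j$. This is possible because $2j-1<m$. Every $e_i$ with $i\ge j$ will be orthogonal to $\xi^j$, so the terms of $c$ with index greater than $j$ vanish near $x^j$. The answer at $x^j$ thus depends only on $e_1,\dots,e_j$, and the construction is consistent. Finally, $\xi_T=0$ at each of $x^1,\dots,x^T$. ∎

So, for $C^\infty$ data and bounds independent of the dimension, the infimum of the attainable exponents of $1/\sigma$ is exactly 1. Without constraints, extrapolation and bisection give a logarithmic cost.

## 3. The algorithm

Besides (2.6), the algorithm uses a transversal search and an inertial search. Both are governed by a scale $h\in\,]0,1]$. We call *vertices* the starting points and the accepted points of the three searches, and we assume:

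**(H)** *All vertices belong to one regular set $K$.*

A sufficient condition on the data alone is given at the end of this section.

### 3.1. A penalty function

We use $\theta_p:=f+p\|c\|$, where $p$ starts from a value $p_{\rm in}\ge1$ and never decreases. To compare different values of $p$, put

$$V(x,p):=\frac{f(x)-\inf_Kf}{p}+\|c(x)\|,\qquad \bar V:=\max(1,V(x_0,p_{\rm in})).$$

For $x\in K$, the number $V(x,p)$ is at least $\|c(x)\|$ and is nonincreasing in $p$.

### 3.2. The transversal displacement

This is a damped Newton iteration on the constraints. We denote its result by $T_h(x)$.

**Transversal search algorithm:** (3.1)

1. Double $p$ as often as needed to have $p\ge\|\lambda(x)\|+1$.
2. If $\|c(x)\|\le h^4$, return $x$.
3. Set $r:=-A(x)^-c(x)$. Find the largest $\rho\in\{1,\frac12,\frac14,\dots\}$ such that $x+\rho r\in\omega$ and
$$\|c(x+\rho r)\|\le(1-\tfrac\rho2)\|c(x)\|,\qquad\theta_p(x+\rho r)\le\theta_p(x)-\tfrac\rho2\|c(x)\|.$$
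4. Accept $x:=x+\rho r$ and go to statement 1.

The parameter $p$ is changed nowhere else. Under (H) we thus have $p\le\max(p_{\rm in},2M^2+2)$, and $p$ changes finitely often.

**Lemma 3.1.** *Assume (H) and $\|c(x)\|\le\bar V$. Then (3.1) stops after at most $C(1+\log(1/h))$ evaluations, and $\|T_h(x)-x\|\le C\|c(x)\|$. It does not increase $V$, and it decreases $V$ by at least $\|c(x)\|/C$ if $\|c(x)\|>h^4$.*

*Proof.* Write $c=c(x)$. For $\rho\|c\|\le1/C$,

$$c(x+\rho r)=(1-\rho)c+O(\rho^2\|c\|^2),\qquad f(x+\rho r)=f(x)+\rho\lambda(x)^Tc+O(\rho^2\|c\|^2).$$

Since $p\ge\|\lambda(x)\|+1$, both tests hold when $\rho\|c\|\le1/C$. As $\|c\|\le\bar V$, every step has $\rho\ge1/C$. This gives the count and the decrease of $V$. The length of a step is at most $M\rho\|c\|$, which is at most $2M$ times the decrease of $\|c\|$. Summing over the steps bounds the displacement. ∎

### 3.3. The inertial displacement

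When a secant step makes too little progress, we follow an Euler path whose reduced direction is bent by the reduced gradient. The undamped heavy-ball recursion, and its analysis by the trapezoidal rule and averaging, are due to Marumo and Takeda (2023) in the unconstrained case. Here the path leaves the constraint manifold, the Lagrangian serves as energy, and feasibility is restored only at the end.

The number $\eta$ equals 1 at the start of the run and is kept from one call to the next.

**Inertial search algorithm,** from a point $z_0$: (3.2)

1. Set $N:=\lceil h^{-1/2}\rceil$ and $v_0:=0$.
2. For $j=1,\dots,N$, set
$$v_j:=v_{j-1}-\eta g(z_{j-1}),\qquad z_j:=z_{j-1}+Z(z_{j-1})^-v_j,$$
leaving the loop as soon as $\|v_j\|\ge3h^{3/2}$. Let $J$ be the last index.
3. If $\|v_J\|<3h^{3/2}$, set $z:=(z_0+\dots+z_{N-1})/N$ and go to statement 6.
4. If $\eta\,(g(z_J)-g(z_{J-1}))^Tv_J>\|v_J\|^2$, halve $\eta$ and go to statement 1.
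5. Let $z$ be whichever of $z_{J-1}$ and $z_J$ gives the smaller value of $l(\cdot,\lambda(z_0))$.
6. Return $w:=T_h(z)$.

Each point $z_j$ or $z$ is accepted only if it lies in $\omega$ and satisfies $\|c\|\le h$. Otherwise the search is abandoned and returns $w:=z_0$.

**Lemma 3.2.** *Assume (H), $\|g(z_0)\|\le h$ and $\|c(z_0)\|\le h^4$. Then (3.2) needs at most $Ch^{-1/2}$ evaluations and, with the final value of $p$,*

$$\theta_p(w)\le\theta_p(z_0)-h^3\qquad\text{or}\qquad E(w)\le Ch^2.\tag{3.3}$$

*If $h\le1/C$, then also $\|w-z_0\|\le Ch$.*

*Proof.* Since $g$ is Lipschitz on $K$, we have $\|g(z_J)-g(z_{J-1})\|\le C\|v_J\|$. So $\eta$ is halved at most $C$ times in the whole run, and $\eta\ge1/C$. The count follows from this and Lemma 3.1. Since $E(w)\le C$, it suffices to prove the other assertions for small $h$.

As long as the loop has not been left, $\|z_{j-1}-z_0\|\le3MNh^{3/2}\le6Mh$. Hence $\|g(z_{j-1})\|$, $\|v_j\|$ and $\|z_j-z_0\|$ are $O(h)$. By (1.2),

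$$\|c(z_j)\|\le h^4+C\sum_{i\le j}\|v_i\|^2\le Ch^2.\tag{3.4}$$

So every $z_j$ is accepted when $h$ is small.

Suppose first that $z$ is the mean of statement 3. Expand $c$ and $g$ about $z$. The linear terms cancel on averaging, so

$$c(z)=\frac1N\sum_{j<N}c(z_j)+O(h^2),\qquad g(z)=\frac1N\sum_{j<N}g(z_j)+O(h^2)=-\frac{v_N}{\eta N}+O(h^2).$$

Thus $E(z)\le Ch^2$ and $z$ is accepted. Lemma 3.1 gives $\|w-z\|\le Ch^2$, and so $E(w)\le Ch^2$.

Suppose now that $z$ comes from statement 5. Put $\ell:=l(\cdot,\lambda(z_0))$, $v_{J+1}:=v_J-\eta g(z_J)$ and

$$Q:=\sum_{j\le J}\|v_j\|^2\le N\|v_J\|^2.$$

By (1.3), $\|\nabla\ell\|=O(h)$ within a distance $O(h)$ of $z_0$. The trapezoidal rule has error $O(\|v_j\|^3)$, and $Z(z_j)^--Z(z_{j-1})^-=O(\|v_j\|)$. Using (1.3) again, we get

$$\begin{aligned}\ell(z_j)-\ell(z_{j-1})&=\tfrac12(g(z_{j-1})+g(z_j))^Tv_j+O(h\|v_j\|^2)\\&=\frac{v_{j-1}^Tv_j-v_j^Tv_{j+1}}{2\eta}+O(h\|v_j\|^2).\end{aligned}$$

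Summing gives $\ell(z_i)-\ell(z_0)=-v_i^Tv_{i+1}/(2\eta)+O(hQ)$ for $0\le i\le J$. Since the inequality of statement 4 fails,

$$v_J^T(v_{J-1}+v_{J+1})=2\|v_J\|^2-\eta(g(z_J)-g(z_{J-1}))^Tv_J\ge\|v_J\|^2.$$

Averaging over $i=J-1$ and $i=J$, and using $\eta\le1$, we obtain $\ell(z)-\ell(z_0)\le-\frac14\|v_J\|^2+ChQ$.

By (3.4) and Lemma 3.1, $\|w-z\|\le C(h^4+Q)\le Ch^2$. Hence $\ell(w)\le\ell(z)+Ch(h^4+Q)$. At $z_0$ and at $w$ we have $|\theta_p-\ell|\le Ch^4$. Therefore

$$\theta_p(w)-\theta_p(z_0)\le-\left(\tfrac14-Ch^{1/2}\right)\|v_J\|^2+Ch^4.$$

As $\|v_J\|^2\ge9h^3$, this is at most $-h^3$ for small $h$. In both cases $\|w-z_0\|\le Ch$. ∎

### 3.4. A reduced secant algorithm

The algorithm has two options, A and B, one of which is chosen once and for all. We write $g_k:=g(y_k)$, $c_k:=c(y_k)$ and $h:=h_k$. Every test uses the current value of $p$.

**Reduced secant algorithm:** (3.5)

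1. Choose $0<\alpha_1<1/2$, $\alpha_1<\alpha_2<1$, $\kappa$ and $h_0$ in $]0,1]$, $p:=p_{\rm in}\ge1$, $x_0\in\omega$ and a symmetric positive definite $H_0$. Set $y_0:=T_{h_0}(x_0)$ and $k:=0$.

2. Stop if $E(y_k)=0$. Set $d_k:=-H_kg_k$. Replace $d_k$ by $-g_k$ if
$$-g_k^Td_k<\kappa\min(1,\|g_k\|^{1/6})\,\|g_k\|\,\|d_k\|.$$

3. *First trial.* Set $\delta:=\tau_kd_k$ and $x:=y_k+Z(y_k)^-\delta$, with $\tau_k$, $\hat x$ and $\gamma$ defined as follows.
   - Option A: $\tau_k:=1$, $\ \hat x:=x-A(x)^-c(x)$, $\ \gamma:=g(x)-g_k$.
   - Option B: $\tau_k:=\max(1,\|c_k\|/(h\|d_k\|))$, or $\tau_k:=1$ if $d_k=0$; $\ \hat x:=x-A(y_k)^-c(x)$, $\ \gamma:=g(\hat x)-g_k$.

   The trial succeeds if $\|\delta\|\le h/\kappa$, if $x$ and $\hat x$ lie in $\omega$, and if
$$\theta_p(\hat x)\le\theta_p(y_k)+\alpha_1g_k^T\delta,\tag{3.6}$$
$$\gamma^T\delta\ge-(1-\alpha_2)\,g_k^T\delta.\tag{3.7}$$
   When $\|g_k\|<\|c_k\|$, replace (3.7) by "$\gamma^T\delta>0$ or $\delta=0$".

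4. If the trial fails, redefine $x$, $\delta$ and $\gamma$ as follows, and set $\hat x:=x$.
   - If $\|g_k\|\ge\|c_k\|$, run (2.6) from $y_k$ with $\theta_p$, the midpoint scheme, $u:=d_k/\|d_k\|$ and $s_0:=h/\kappa$. It returns $(x,\tau)$. Set $\delta:=\tau u$ and $\gamma:=g(x)-g_k$.
   - Otherwise set $x:=y_k$ and $\delta:=\gamma:=0$.

5. Set $x_{k+1}:=x$, $\delta_k:=\delta$ and $\gamma_k:=\gamma$. Update the matrix by (1.6) if $\delta_k\ne0$, and keep it otherwise. Set $\hat y:=T_h(\hat x)$.

6. If $\theta_p(\hat y)\le\theta_p(y_k)-h^3$ or $\|g(\hat y)\|>h$, set $y_{k+1}:=\hat y$ and $h_{k+1}:=h$, and go to statement 8.

7. If $\|g(\hat y)\|\le h^2$, set $w:=\hat y$. Otherwise compute $w$ by (3.2) from $\hat y$. Set $y_{k+1}:=w$ if $\theta_p(w)<\theta_p(\hat y)$, and $y_{k+1}:=\hat y$ if not. Set $h_{k+1}:=h$ if $\theta_p(w)\le\theta_p(\hat y)-h^3$, and $h_{k+1}:=h/2$ if not.

8. Increase $k$ by one and go to statement 2.

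Three remarks are in order.

1) Every nonzero $\delta_k$ satisfies $\gamma_k^T\delta_k>0$. So every longitudinal displacement is followed by an update with an unmodified difference of reduced gradients. Also, each $y_k$ is an output of (3.1). Hence $p\ge\|\lambda(y_k)\|+1$ and $\|c_{k+1}\|\le h_k^4$.

2) Testing the decrease at the corrected point $\hat x$ is the second order correction of Mayne and Polak (1982). Reusing $A(y_k)^-$ in option B follows Gilbert (1989). In that option $\gamma$ is polluted by the transversal displacement, and $\tau_k$ makes $\delta$ long enough to dominate this error. This replaces an update criterion. Xie, Byrd and Nocedal (2020) use a similar lengthening against noise in gradients.

3) Suppose that $f\ge\underline f$ on $\omega$, and define $V$ with $\underline f$ in place of $\inf_Kf$. The acceptance tests keep $V\le V(x_0,p_{\rm in})$ at all vertices except those built within (3.2), where $\|c\|\le h_0$. Hence (H) holds as soon as the set
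$$\{x\in\omega:\ \|c(x)\|\le\max(h_0,\ \|c(x_0)\|+(f(x_0)-\underline f)/p_{\rm in})\}$$
is regular, for instance compact.

## 4. Convergence results

The first theorem uses nothing about the matrices except their positive definiteness.

**Theorem 4.1 (global convergence and complexity).** *Under (H), every iteration of algorithm (3.5) is finite, and:*

*(i) either the algorithm stops at a stationary point, or $\|c(x_k)\|+\|c(y_k)\|+\|g(y_k)\|\to0$;*

*(ii) for every $\epsilon\in\,]0,1]$, a vertex with $E\le\epsilon$ is produced within $C\epsilon^{-3/2}$ iterations and $C\epsilon^{-7/4}$ evaluations.*

*Proof.* Let $p_k$ be the value of $p$ at the start of iteration $k$. Put $V_k:=V(y_k,p_k)$ and $D_k:=\theta_{p_k}(y_k)-\theta_{p_k}(\hat x)\ge0$. By Lemma 3.1 and the choice of $y_{k+1}$,

$$0\le V_{k+1}\le V(\hat x,p_k)=V_k-D_k/p_k.$$

By induction, every call of (3.1) starts with $\|c\|\le\bar V$. So Theorem 2.1 and the two lemmas apply, and each iteration is finite. We also get $\sum D_k\le C$.

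Consider an iteration with $\|g_k\|\ge\|c_k\|$, and put $\sigma_k:=-g_k^Td_k/\|d_k\|$. We claim that

$$\sigma_k\ge\|g_k\|^{7/6}/C,\qquad D_k\ge\sigma_k^2/C\ge\|g_k\|^{7/3}/C.\tag{4.1}$$

The first inequality follows from statement 2 and the boundedness of $g$. Since $D_k\ge\alpha_1\sigma_k\|\delta_k\|$, the second follows once we know that $\|\delta_k\|\ge\sigma_k/C$. After a longitudinal search, Theorem 2.1 gives this bound. After a successful first trial, (3.7) gives $\|\gamma_k\|\ge(1-\alpha_2)\sigma_k$. If $\|\delta_k\|\le1/C$, we also have $\|\gamma_k\|\le C\|\delta_k\|$; in option B this uses $\|c_k\|\le h\|\delta_k\|$. As $\sigma_k\le C$, the bound holds in all cases.

Next we count the iterations that use a given scale $h$. Suppose that $h_{k+1}=h_k=h$. Then either one of the decrease tests of statements 6 and 7 holds, or $\|g_{k+1}\|>h\ge\|c_{k+1}\|$. In the first case $V_k-V_{k+1}\ge h^3/C$. In the second case (4.1) gives $V_{k+1}-V_{k+2}\ge h^{7/3}/C\ge h^3/C$. Hence

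$$\text{at most }Ch^{-3}\text{ iterations have }h_k=h.\tag{4.2}$$

Moreover, statement 7 and (3.3) show that

$$h_{k+1}=h_k/2\quad\Longrightarrow\quad E(w)\le Ch_k^2,\quad\|c(w)\|\le h_k^4,\quad\theta_p(y_{k+1})\le\theta_p(w).\tag{4.3}$$

(i) If the algorithm does not stop, (4.2) gives $h_k\to0$, and so $c_k\to0$. At each iteration either $\|g_k\|<\|c_k\|$ or (4.1) holds. Since $D_k\to0$, we get $g_k\to0$.

If the first trial succeeds and $k$ is large, then $\|c(x_{k+1})\|\le\|c_k\|+Ch_k^2$. If it fails, then $x_{k+1}=\hat x$, and Lemma 3.1 gives $\|c(x_{k+1})\|\le\max(h_k^4,C(V_k-V_{k+1}))$. Thus $c(x_k)\to0$.

(ii) Consider the iterations that start before any vertex with $E\le\epsilon$ has been produced. By (4.3), they all have $h_k\ge\epsilon^{1/2}/C$. Summing (4.2) over the scales shows that there are at most $C\epsilon^{-3/2}$ of them. Apart from the longitudinal search, each costs at most $C\epsilon^{-1/4}$ evaluations, by Lemmas 3.1 and 3.2.

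If the longitudinal search is run, then $\|g_k\|\ge E(y_k)/2>\epsilon/2$, so $\sigma_k\ge\epsilon^{7/6}/C$. Since $s_0\ge\epsilon^{1/2}/C$,

$$\sigma_k\min(s_0,\sigma_k^{1/2})\ge\epsilon^{7/6+7/12}/C=\epsilon^{7/4}/C.$$

By (2.7), this search costs at most $C\epsilon^{-1/4}+CD_k\epsilon^{-7/4}$ evaluations. Summing over the iterations and using $\sum D_k\le C$ proves (ii). ∎

The exponent $7/4$ cannot be lowered under our assumptions. Zhou (2026) proves that, in high dimension, deterministic first order methods need $\Omega(\epsilon^{-7/4})$ evaluations on unconstrained functions with a bounded initial gap, a Lipschitz gradient and a Lipschitz Hessian. After adding a variable constrained to vanish, these problems satisfy (H) with a uniform constant. Indeed, the gradient is bounded on the initial level set, and the vertices stay within a bounded distance of that set.

The algorithm of Gilbert (1988), on the other hand, admits no bound better than $\epsilon^{-2}$. Apply it to the problem of Theorem 2.2(i), from $y$, with $H_0=I$ and penalty factor 1. Its first search builds more than $1/(16\sigma^2)$ pieces. At the end of an Euler path with no more than that number of pieces, either $\|g\|=\sigma$ or $c>1/4$, so that $E\ge\sigma$.

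For the local analysis we need a property of the updates that is essentially due to Griewank and Toint (1982). We include a short proof, which uses the potential of Byrd and Nocedal (1989) and a comparison argument found in Rodomanov and Nesterov (2022).

**Lemma 4.2.** *Let $G$ and $B_0$ be symmetric positive definite. Let $(B_k)$ be generated by (1.6) with $\gamma_k^T\delta_k>0$ and $\|\gamma_k-G\delta_k\|\le\varepsilon_k\|\delta_k\|$, where $\sum\varepsilon_k<\infty$. Then $(B_k)$ and $(B_k^{-1})$ are bounded, and $\sum\|(B_k-G)\delta_k\|^2/\|\delta_k\|^2<\infty$.*

*Proof.* By a linear change of variables and a scaling of each pair, we may assume $G=I$ and $\|\delta_k\|=1$. Discarding finitely many indices, we may assume $\varepsilon_k\le1/6$. We drop the index $k$.

With $r:=\gamma-\delta$, the symmetric matrix $W:=I+r\delta^T+\delta r^T-(r^T\delta)\delta\delta^T$ satisfies $W\delta=\gamma$ and $\|W-I\|\le3\varepsilon$. Moreover,

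$$P^TWP=W-\frac{\gamma\gamma^T}{\gamma^T\delta},\qquad PW^{-1}P^T=W^{-1}-\frac{\delta\delta^T}{\gamma^T\delta}.$$

So, for $\Lambda\ge1$, the inequality $B\preceq\Lambda W$ implies $B^{\rm DFP}\preceq\Lambda W$. Likewise, $B^{-1}\preceq\Lambda W^{-1}$ implies $(B^{\rm BFGS})^{-1}\preceq\Lambda W^{-1}$. It is classical that $B^{\rm BFGS}\preceq B^{\rm DFP}$, and $B_+$ lies between these two matrices. Hence an update multiplies $\max(\|B\|,\|B^{-1}\|)$ by at most $(1+3\varepsilon)/(1-3\varepsilon)$. This proves boundedness.

Let $\psi(B):=\operatorname{tr}B-\log\det B\ge0$. Let $\tilde B$ be the update obtained with $\delta$ in place of $\gamma$. By boundedness, $\psi(B_+)=\psi(\tilde B)+O(\varepsilon)$. In an orthonormal basis beginning with $\delta$,

$$B=\begin{pmatrix}b_0&b^T\\b&D\end{pmatrix},\qquad\tilde B=\begin{pmatrix}1&0\\0&D-\beta bb^T/b_0\end{pmatrix}.$$

With $t:=b^TD^{-1}b/b_0\in[0,1[$, this gives

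$$\psi(B)-\psi(\tilde B)=(b_0-1-\log b_0)+\beta\frac{\|b\|^2}{b_0}+\log\frac{1-\beta t}{1-t}.$$

The last term is at least $(1-\beta)t$. By boundedness, the right-hand side is at least $((b_0-1)^2+\|b\|^2)/C=\|(B-I)\delta\|^2/C$. Summing over $k$ concludes the proof. ∎

**Theorem 4.3 (superlinear convergence).** *Assume (H). Suppose that algorithm (3.5) does not stop and that (1.4) holds at some accumulation point $x_*$ of $(y_k)$. Then:*

*(i) $(x_k)$ and $(y_k)$ converge to $x_*$;*

*(ii) $(H_k)$ and $(B_k)$ are bounded, and $\|(B_k-G_*)\delta_k\|=\nu_k\|\delta_k\|$ with $\sum\nu_k^2<\infty$;*

*(iii) for large $k$, $d_k=-H_kg_k$, the first trial succeeds, and $y_{k+1}=\hat x$ is obtained without any further displacement;*

*(iv) $\|x_{k+1}-x_*\|\le\zeta_k\|x_k-x_*\|$ for large $k$, with $\sum\zeta_k^2<\infty$.*

*Proof.* In this proof the constants may depend on the run, and $k$ is large. By Theorem 4.1, $x_*$ is stationary, and by (4.2), $h_k\to0$. The parameter $p$ is eventually constant, with $p\ge\|\lambda_*\|+1$. Write $\theta:=\theta_p$, $\theta_*:=f(x_*)$ and $l_*:=l(\cdot,\lambda_*)$. Then

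$$l_*+\|c\|\le\theta\le l_*+C\|c\|.\tag{4.4}$$

By (1.3), $g'(x_*)=Z(x_*)^{-T}L_*$. So (1.4) makes the Jacobian of $(g,c)$ at $x_*$ nonsingular. It also makes the Hessian of $l_*+b\|c\|^2$ at $x_*$ positive definite for some large $b$, and $\|c\|\ge b\|c\|^2$ near $x_*$. Hence there is a closed ball $\mathcal B\subset\omega$, centered at $x_*$, on which

$$\begin{gathered}E(x)/C\le\|x-x_*\|\le CE(x),\\ \|x-x_*\|^2/C\le\theta(x)-\theta_*\le C(\|x-x_*\|^2+\|c(x)\|).\end{gathered}\tag{4.5}$$

*Step 1: convergence.* The sequence $\theta(y_k)$ is eventually nonincreasing, so it tends to $\theta_*$. Put $e_k:=(\theta(y_k)-\theta_*)^{1/2}$. By (4.5), a point of $\mathcal B$ with $\theta\le\theta(y_k)$ lies within $Ce_k$ of $x_*$.

Suppose that $y_k\in\mathcal B$. Consider the chain formed by $y_k$, the points accepted by the longitudinal search if it is run, $\hat x$, $\hat y$ and $y_{k+1}$. All these points satisfy $\theta\le\theta(y_k)$. If one of them lies in $\mathcal B$, the next is within $C(h_k+e_k)$ of it. This follows from the bound $h_k/\kappa$ on trial lengths, from (2.4), and from Lemmas 3.1 and 3.2.

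By induction the whole chain lies in $\mathcal B$, within $Ce_k$ of $x_*$. The points $x_{k+1}$ and $w$ are within $Ch_k$ of the chain, so they lie in $\mathcal B$ too. Since $y_k\in\mathcal B$ for some arbitrarily large $k$, this proves (i).

*Step 2: the scale.* Suppose that $h$ is halved at iteration $k$. By (4.3) and (4.5), $e_{k+1}^2\le C_0h_{k+1}^4$, with $C_0$ independent of $k$. Since $\theta\ge\theta_*$ on $\mathcal B$, iteration $k+1$ cannot decrease $\theta$ by $h_{k+1}^3$. In that iteration we also have $\|g(\hat y)\|\le Ce_{k+1}\le h_{k+1}$. So $h$ is halved again. As $h$ is halved infinitely often, for all large $k$,

$$h_{k+1}=h_k/2,\qquad e_k+\|g_k\|\le Ch_k^2,\qquad\|c_k\|\le16h_k^4.\tag{4.6}$$

*Step 3: the matrices.* Write $h=h_k$. Consider a longitudinal search, or a first trial with $0<\|\delta\|\le h/\kappa$, successful or not. We claim that

$$\gamma=G_*\delta+O(h\|\delta\|).\tag{4.7}$$

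The points involved lie within $Ch$ of $x_*$. For two such points, $g(z')-g(z)=(g'(x_*)+O(h))(z'-z)$. An accepted piece of the search has $z'-z=s(Z(x_*)^-u+O(h))$ by (2.4), and we sum over the pieces. For the first trial, $x-y_k=(Z(x_*)^-+O(h))\delta$. In option B we also use

$$\|\hat x-x\|\le C(\|c_k\|+\|\delta\|^2)\le Ch\|\delta\|.$$

This proves (4.7).

By (4.6), $\sum h_k<\infty$. Lemma 4.2, applied to the iterations with $\delta_k\ne0$, gives (ii), where $\nu_k:=0$ when $\delta_k=0$. Since the condition numbers of the $H_k$ are bounded and $g_k\to0$, statement 2 eventually keeps $d_k=-H_kg_k$.

*Step 4: the first trial.* By (4.6) and (ii), the trial has $\|\delta\|\le Ch^2\le h/\kappa$, and $x$ and $\hat x$ lie within $Ch^2$ of $x_*$. In both options, (1.2) gives

$$\|c(x)\|\le\|c_k\|+C\|\delta\|^2,\qquad\|\hat x-x\|\le C\|c(x)\|,\qquad\|c(\hat x)\|\le Ch^2\|c(x)\|.\tag{4.8}$$

By (1.3), and because $\nabla l_*=O(h^2)$ in this region,

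$$l_*(x)=l_*(y_k)+g_k^T\delta+\tfrac12\delta^TG_*\delta+O(h^2\|\delta\|^2),\qquad l_*(\hat x)=l_*(x)+O(h^2\|c(x)\|).$$

Together with (4.4) and (4.8), this yields

$$\theta(\hat x)-\theta(y_k)\le g_k^T\delta+\tfrac12\delta^TG_*\delta+Ch^2\|\delta\|^2-\tfrac12\|c_k\|.\tag{4.9}$$

Suppose that $\|g_k\|<\|c_k\|$ or $\tau_k>1$. Then $\|\delta\|\le C\|c_k\|/h$, so $\|\delta\|^2\le Ch^2\|c_k\|$ by (4.6). Hence (4.9) implies (3.6). In addition, (4.7) gives $\gamma^T\delta>0$ unless $\delta=0$. So the trial succeeds whenever $\|g_k\|<\|c_k\|$.

Consequently $\delta_k$ is a positive multiple of $d_k$ whenever $g_k\ne0$, whether or not the trial succeeds. Therefore $\|(B_k-G_*)d_k\|=\nu_k\|d_k\|$.

Now suppose that $\|g_k\|\ge\|c_k\|$. The trial step satisfies $B_k\delta=-\tau_kg_k$. By (ii) and (4.7), both $\delta^TG_*\delta$ and $\gamma^T\delta$ equal $(1+o(1))\,\tau_k|g_k^T\delta|$. As $\tau_k\ge1$ and $\alpha_2>0$, condition (3.7) holds. Condition (3.6) has already been checked for $\tau_k>1$. For $\tau_k=1$, the right-hand side of (4.9) is at most $(\frac12+o(1))g_k^T\delta$, and (3.6) follows from $\alpha_1<\frac12$. So the first trial succeeds for all large $k$.

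*Step 5: the rate.* We have $g(x_{k+1})=g_k+G_*\delta_k+O(h\|\delta_k\|)$. If $\tau_k=1$, then $g_k+G_*\delta_k=(G_*-B_k)d_k$ and $\|\delta_k\|\le C\|g_k\|$. If $\tau_k>1$, then $\|g_k\|\le C\|\delta_k\|=C\|c_k\|/h$. With (4.8), in both cases,

$$E(x_{k+1})\le C(\nu_k+h_k)\|g_k\|+C\|c_k\|/h_k.\tag{4.10}$$

By (4.6), the right-hand side is $o(h^2)$. By (4.8), $E(\hat x)\le CE(x_{k+1})=o(h^2)$ and $\|c(\hat x)\|\le Ch^6\le h^4$. Hence $\hat y=\hat x$, the inertial search is not called, and $y_{k+1}=\hat x$. This proves (iii).

Finally, apply (4.8) to iteration $k-1$. It gives $\|g_k\|\le CE(x_k)$ and $\|c_k\|\le Ch_k^2E(x_k)$. Then (4.10) becomes

$$E(x_{k+1})\le C(\nu_k+h_k)E(x_k),$$

and (iv) follows from (4.5). ∎

By (iv) and the inequality of arithmetic and geometric means, $\|x_k-x_*\|\le(C/k)^{k/2}$ for large $k$, with a constant that depends on the run. With option A, the final iterations are exactly those of (1.5), with unit step-sizes. With option B, each of them computes derivatives only at $y_{k+1}$, evaluates $c$ twice, and updates the matrix unless $g(y_k)=0$.
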